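# A Short Convergence Proof for the Truncated Spectral Three-Term Conjugate Gradient Method with Random Parameter, and a Counterexample without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Yang, and Cao state that their spectral three-term conjugate gradient (STCG) method satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. Their proof actually analyzes a truncated direction, in which the coefficient of the previous step is replaced by its positive part, and it takes sufficient descent of that direction for granted. We prove the theorem for the truncated method, restarted whenever sufficient descent fails. One potential function replaces the usual estimates over blocks of iterations, and no bound on the spectral parameter is needed. We also show that the theorem is false as printed, that is, without truncation. For either spectral parameter, any Wolfe constants, and any prescribed values of the random parameter, there is a smooth counterexample in the plane with bounded level sets.

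## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Conjugate gradient methods take steps $x_{k+1}=x_k+\alpha_kd_k$, starting from $d_0=-g_0$. For nonconvex $f$, the usual convergence statement is

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2}$$

Powell [2] showed that (2) can fail for the Polak–Ribière method with $d_{k+1}=-g_{k+1}+\beta_kd_k$. Related examples were given by Dai [3], Mascarenhas [4], and Diao [5].

Gilbert and Nocedal [6] proved (2) under sufficient descent when $\beta_k\ge0$ and $\beta_k$ has their Property $(*)$. They first show that the unit directions $u_k$ satisfy $\sum\|u_{k+1}-u_k\|^2<\infty$ if (2) fails. They then find blocks of iterations in which most steps are long, and contradict the boundedness of the iterates.

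Hager and Zhang [7, Theorem 3.2] gave the shortest version of this argument known to us. They use $|\beta_k|\le C\|s_k\|$ and bound the total step length in each block. They then expand the recursion for $\|d_k\|^2$ and estimate the resulting products block by block with the arithmetic–geometric mean inequality.

Zhou, Yang, and Cao [1] introduced the STCG direction

$$d_{k+1}=-\theta_{k+1}g_{k+1}+a_ks_k+b_ky_k, \tag{3}$$

whose coefficients are recalled in Section 2. Their main result, Theorem 11, asserts (2) for general functions. Its proof consists of their Lemmas 8–10 and a reference to [6], and three points in it need attention:

- Lemma 8 replaces $a_k$ by $\max\{a_k,0\}$, although the algorithm does not.
- Sufficient descent is used for this truncated direction but is proved only for (3).
- A bound on $\theta_k$ is used that was obtained only for uniformly convex functions.

This paper contributes the following.

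(i) We prove (2) for the truncated method with a descent safeguard, under the assumptions of [1] (Theorem 6). This covers every run of the truncated iteration that has the sufficient descent used in [1].

(ii) The proof uses no blocks, products, counting of steps, or summability of direction changes. It shows that one scalar sequence would have to tend to both $+\infty$ and $-\infty$. It also works for merely continuous gradients (Remark 7).

(iii) We disprove Theorem 11 of [1] as printed (Theorem 8). Thus the difference between that statement and (i) cannot be removed by a better proof.

The slow turning of the directions is an idea from [6], and the linear bound on $\beta_k$ is used as in [7]. The simplification is the potential function (16), which we have not seen elsewhere.

Section 2 describes the two methods, Section 3 proves convergence, Section 4 gives the counterexample, and Section 5 concludes. No result from the literature is needed in the proofs.

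## 2. The Spectral Three-Term Method and Its Truncation

Let $\theta_0=1$. The spectral parameter follows one of two rules:

$$\text{(I)}\ \ \theta_{k+1}=\max\Big\{1,\frac{\|s_k\|^2}{s_k^Ty_k}\Big\},\qquad \text{(II)}\ \ \theta_{k+1}=\max\Big\{1,\frac{s_k^Ty_k}{\|y_k\|^2}\Big\}.$$

The random parameter $m_k$ lies in $[\underline c,\bar c]\subset(0,1/2)$. We treat $\{m_k\}$ as an arbitrary sequence in this interval. The coefficients in (3) are

$$b_k=\frac{s_k^Tg_{k+1}}{2s_k^Ty_k},\qquad a_k=\frac{y_k^Tg_{k+1}}{2s_k^Ty_k}-2b_kt_k,\qquad t_k=\frac1{\rho_k}+\big(\theta_{k+1}-(2\theta_{k+1}-1)m_k\big)\frac{\|y_k\|^2}{s_k^Ty_k},$$

where $\rho_k=1+\max\{\tau_k,0\}/s_k^Ty_k$ and $\tau_k=6(f_{k+1}-f_k)+3(g_{k+1}+g_k)^Ts_k$.

**Algorithm 1 (STCG [1]).**

*Step 0.* Choose $x_0$ and $0<\omega<\sigma<1$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the Wolfe conditions

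$$f_{k+1}-f_k\le\omega g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

*Step 3.* Form $d_{k+1}$ by (3), increase $k$, and return to Step 1.

In [1] the strong condition $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$ is imposed. Our convergence results need only (4), and our counterexample satisfies the strong condition. We consider only infinite runs.

Put $w_k=-g_k^Td_k$. If $w_k>0$, then (4) and the identity $2b_k=1-w_k/d_k^Ty_k$ give

$$d_k^Ty_k\ge(1-\sigma)w_k>0,\qquad |2b_k|\le\frac1{1-\sigma}. \tag{5}$$

Put also $T_k=t_ks_k^Ty_k/\theta_{k+1}$. Then

$$T_k=\kappa_k\|y_k\|^2+\frac{s_k^Ty_k}{\rho_k\theta_{k+1}},\qquad \kappa_k=1-2m_k+\frac{m_k}{\theta_{k+1}},\qquad \max\Big\{\frac1{2\theta_{k+1}},\,1-2\bar c\Big\}\le\kappa_k\le1, \tag{6}$$

and

$$a_k\alpha_k=\frac{\frac12g_{k+1}^Ty_k-2b_k\theta_{k+1}T_k}{d_k^Ty_k}. \tag{7}$$

The following descent estimate is from [1]. We include its proof.

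**Lemma 1.** *If $s_k^Ty_k>0$, the direction (3) satisfies*

$$w_{k+1}=\theta_{k+1}\|g_{k+1}\|^2-2b_kg_{k+1}^Ty_k+4b_k^2\theta_{k+1}T_k\ \ge\ \tfrac12\theta_{k+1}\|g_{k+1}\|^2. \tag{8}$$

*Proof.* The equality is (3) multiplied by $-g_{k+1}^T$. For the inequality, use $2b_kg_{k+1}^Ty_k\le\frac12\|g_{k+1}\|^2+2b_k^2\|y_k\|^2$, together with $\theta_{k+1}T_k\ge\frac12\|y_k\|^2$ and $\theta_{k+1}\ge1$. □

Truncation can destroy descent. For example, $s_k=(1,0)$, $g_k=(-2,-14)$, and $g_{k+1}=(1,1)$ satisfy the strong curvature condition for $\sigma\ge1/2$. They give $\theta_{k+1}=1$ and $a_k<0$, and the truncated direction has inner product $+1$ with $g_{k+1}$. We therefore test for descent.

**Algorithm 2 (STCG+).** Fix $c\in(0,1/2]$ and replace Step 3 by the following.

*Step 3′.* Form $d_{k+1}=-\theta_{k+1}g_{k+1}+\max\{a_k,0\}s_k+b_ky_k$. If $w_{k+1}<c\|g_{k+1}\|^2$, use $d_{k+1}=-\theta_{k+1}g_{k+1}$ instead. Increase $k$ and return to Step 1.

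By Lemma 1, Steps 3 and 3′ agree whenever $a_k\ge0$. Both algorithms satisfy

$$w_k\ge c\|g_k\|^2, \tag{9}$$

and both have directions of the form

$$d_{k+1}=-\theta_{k+1}g_{k+1}+\tilde a_ks_k+\tilde b_ky_k,\qquad |\tilde a_k|\le|a_k|,\quad|\tilde b_k|\le|b_k|. \tag{10}$$

For STCG+ we have $\tilde a_k=\max\{a_k,0\}$.

## 3. Convergence Analysis

We use the same hypotheses as [1].

**Assumption 2.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.** The gradient is Lipschitz continuous on a neighborhood of $\Omega$, with constant $L$.

The iterates stay in the compact set $\Omega$. Hence $x_k$, $s_k$, $g_k$, and $y_k$ are bounded, and the decreasing sequence $f_k$ converges. Define

$$u_k=\frac{d_k}{\|d_k\|}=\frac{s_k}{\|s_k\|},\qquad r_k=\frac{\|d_k\|}{w_k}.$$

The next lemma is a weak form of Zoutendijk's condition [8].

**Lemma 4.** *Under Assumptions 2 and 3, $r_k\to\infty$ for both algorithms.*

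*Proof.* By (5), $(1-\sigma)/r_k\le\|y_k\|\le L\|s_k\|$. By (4), $\omega\|s_k\|/r_k\le f_k-f_{k+1}$. Hence $\omega(1-\sigma)/r_k^2\le L(f_k-f_{k+1})\to0$. □

For uniformly convex functions no truncation is needed. For completeness we recover Theorem 7 of [1], by essentially its original argument.

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\mu\|x-x'\|^2$ on $\Omega$ for some $\mu>0$. Then $g_k\to0$ for both algorithms.*

*Proof.* The inequalities $s_k^Ty_k\ge\mu\|s_k\|^2$ and $\mu\|s_k\|\le\|y_k\|\le L\|s_k\|$ give $\theta_{k+1}\le\max\{1,1/\mu\}$ and $0<t_k\le1+\theta_{k+1}L^2/\mu$. So (10) yields

$$\|d_{k+1}\|\le\big(\theta_{k+1}+(L+t_k)/\mu\big)\|g_{k+1}\|\le C\|g_{k+1}\|$$

for a constant $C$. By (9) and Lemma 4, $\|g_{k+1}\|\le C/(c\,r_{k+1})\to0$. □

We now prove the main result.

**Theorem 6.** *Let Assumptions 2 and 3 hold. Every infinite run of STCG+ satisfies (2). So does every infinite run of STCG in which $a_k\ge0$ for all large $k$.*

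*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Consider $k$ so large that $\tilde a_k=\max\{a_k,0\}$ in (10).

*The recursion.* If $a_k\ge0$, then $\theta_{k+1}\gamma^2\le2w_{k+1}$ by Lemma 1. If $a_k<0$, then $\theta_{k+1}\gamma^2\le w_{k+1}+\tilde b_kg_{k+1}^Ty_k$, and the last term is bounded by (5). Since $w_{k+1}\ge c\gamma^2$, the ratio $\theta_{k+1}/w_{k+1}$ is bounded in both cases. Dividing (10) by $w_{k+1}$ gives

$$r_{k+1}u_{k+1}=v_k+\beta_kr_ku_k,\qquad v_k=\frac{-\theta_{k+1}g_{k+1}+\tilde b_ky_k}{w_{k+1}},\quad \beta_k=\frac{\tilde a_k\alpha_kw_k}{w_{k+1}}. \tag{11}$$

By (6), $T_k\le(\|y_k\|+\|s_k\|)\|y_k\|$. Thus (5) and (7) give $|a_k|\alpha_kw_k=O(\theta_{k+1}\|y_k\|)$. Consequently there is a constant $C>0$ such that, with $K=CL$,

$$\|v_k\|\le C,\qquad 0\le\beta_k\le C\|y_k\|\le K\|s_k\|. \tag{12}$$

*The potential.* By (11), the unit vector $u_{k+1}$ lies within $C/r_{k+1}$ of $\lambda_ku_k$, where $\lambda_k=\beta_kr_k/r_{k+1}\ge0$. Hence $|\lambda_k-1|\le C/r_{k+1}$, and Lemma 4 gives

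$$\|u_{k+1}-u_k\|\le 2C/r_{k+1}\to0. \tag{13}$$

Since $x_k$ is bounded, it follows that

$$\|s_k\|=u_k^T(x_{k+1}-x_k)=u_{k+1}^Tx_{k+1}-u_k^Tx_k+o(1). \tag{14}$$

From $\log t\le t-1$, (11), and (12), we also have

$$\log r_{k+1}-\log r_k\le\frac{r_{k+1}}{r_k}-1\le K\|s_k\|-1+o(1). \tag{15}$$

By (14) and (15), the sequence

$$\Phi_k=\log r_k-K\,u_k^Tx_k \tag{16}$$

satisfies $\Phi_{k+1}-\Phi_k\le-1+o(1)$, so $\Phi_k\to-\infty$. But $r_k\to\infty$ and $u_k^Tx_k$ is bounded, so $\Phi_k\to+\infty$. This is a contradiction. □

**Remark 7.** Theorem 6 holds without Assumption 3. Since $\nabla f$ is uniformly continuous and bounded on $\Omega$, for each $\eta>0$ there is $L_\eta$ with $\|y_k\|\le\eta+L_\eta\|s_k\|$ for all $k$. The proof of Lemma 4 then gives

$$(1-\sigma)/r_k^2\le\eta/r_k+L_\eta(f_k-f_{k+1})/\omega.$$

Here $1/r_k\le\|g_k\|$ is bounded and $\eta$ is arbitrary, so again $r_k\to\infty$. The constant $C$ in (12) does not involve $L$. Taking $\eta=1/(2C)$ and $K=CL_\eta$ gives $\Phi_{k+1}-\Phi_k\le-\frac12+o(1)$, and the same contradiction follows.

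## 4. A Counterexample for the Untruncated Method

This section is independent of Section 3. As in Powell's example [2], the iterates move back and forth near a line while the gradients become perpendicular to it. We prescribe the iterates first and interpolate afterwards, as in [3–5]. Sums of local cutoff corrections are used for the same purpose in [9].

**Theorem 8.** *Fix $0<\omega<\sigma<1$, one of the rules (I) and (II), and a sequence $\{m_k\}\subset[\underline c,\bar c]$. There is $f\in C^\infty(\mathbb R^2)$, with bounded level sets and globally Lipschitz gradient, on which STCG has an infinite run with strong Wolfe steps and $\inf_k\|g_k\|>0$. Under rule (II), the function and the run can be chosen independently of $\{m_k\}$.*

*Proof.* Set

$$A=\frac{25}{(1-\sigma)^2},\qquad \delta=\frac{\sigma(1-2\bar c)}{64A^2},\qquad \varepsilon=\delta^4,\qquad \xi_k=-\cos\frac{k\pi}2+\frac1{k+5}.$$

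The differences $\xi_{k+1}-\xi_k$ have signs $+,+,-,-,\dots$, and their moduli are within $1/30$ of $1$. Define

$$(q_k,Y_k)=\begin{cases}(\varepsilon,\ \delta^{-k}),&k\text{ even},\\ (1,\ \delta^{-k-2}),&k\text{ odd},\end{cases}\qquad \nu_k=\begin{cases}(-1)^{k+1}\sigma q_{k+1},&\text{rule (I)},\\ 0,&\text{rule (II)}.\end{cases}$$

Note that $Y_{k+1}=\delta Y_k/q_k$ and $Y_k\ge\delta^{-k}$.

*Step 1: the iterates.* Start from $x_0=(\xi_0,0)$ and $g_0=(-\varepsilon,0)$. Write

$$e_k=d_k/\theta_k=D_k(1,z_k),\qquad W_k=-g_k^Te_k.$$

Define recursively

$$s_k=(\xi_{k+1}-\xi_k)(1,z_k),\qquad g_{k+1}=\Big(\nu_k\frac{W_k}{D_k}-q_{k+1}z_k,\ q_{k+1}\Big), \tag{17}$$

and let $d_{k+1}$ be given by (3) with $\rho_k=1$. We prove the following statements by induction:

(a) $D_k$ has the sign of $\xi_{k+1}-\xi_k$, and $|D_k|\ge q_kY_k$.

(b) $|z_k|\le2\sum_{j=1}^k\delta^j\le1/8$.

(c) $0<W_k\le Aq_k^2$.

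(d) $q_k\le\|g_k\|\le2q_k$, and for $k\ge1$ the first coordinate of $g_k$ has modulus at most $q_k/4$.

They hold for $k=0$. Assume them for $k$. Then $s_k$ is a positive multiple of $d_k$, $\|s_k\|\le2$, and

$$W_k/|D_k|\le Aq_k/Y_k\le A\delta^{k+1}\le1/8. \tag{18}$$

With (b) and $|\nu_k|\le q_{k+1}$, this proves (d) for $k+1$. It follows that

$$\tfrac12\le\|y_k\|\le3,\qquad (-1)^kg_{k+1}^Ty_k\ge q_{k+1}/2. \tag{19}$$

Indeed, $g_{k+1}^Ty_k\ge1-4\varepsilon$ for even $k$, and $g_{k+1}^Ty_k\le4\varepsilon^2-\frac{15}{16}\varepsilon$ for odd $k$.

By (17), $g_{k+1}^Te_k=\nu_kW_k$. Hence

$$0<e_k^Ty_k=(1+\nu_k)W_k\le2Aq_k^2,\qquad 2b_k=\frac{\nu_k}{1+\nu_k},\qquad |2b_k|\le\frac{q_{k+1}}{1-\sigma}.$$

By (6) and (19), $(1-2\bar c)/4\le T_k\le15$. Now (8) gives (c) for $k+1$, because

$$0<W_{k+1}\le q_{k+1}^2\Big(4+\frac6{1-\sigma}+\frac{15}{(1-\sigma)^2}\Big)\le Aq_{k+1}^2.$$

By (3) and (7), $e_{k+1}=\bar v_k+\bar\beta_ke_k$, where

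$$\bar v_k=-g_{k+1}+\frac{b_ky_k}{\theta_{k+1}},\qquad \|\bar v_k\|\le Aq_{k+1},\qquad \bar\beta_k=\frac{g_{k+1}^Ty_k/(2\theta_{k+1})-2b_kT_k}{e_k^Ty_k}.$$

Under rule (I), both terms in the numerator of $\bar\beta_k$ have sign $(-1)^k$, and the second has modulus at least $\sigma(1-2\bar c)q_{k+1}/8$. Under rule (II), the second term vanishes and $\theta_{k+1}\le\max\{1,\|s_k\|/\|y_k\|\}\le4$. So the first term has sign $(-1)^k$ and modulus at least $q_{k+1}/16$. In both cases,

$$(-1)^k\bar\beta_k\ge\frac{\sigma(1-2\bar c)\,q_{k+1}}{32Aq_k^2}=\frac{2A\delta q_{k+1}}{q_k^2}.$$

Thus $|\bar\beta_kD_k|\ge2Aq_{k+1}Y_{k+1}\ge2\|\bar v_k\|$. Therefore $D_{k+1}$ has the sign of $(-1)^kD_k$, and $|D_{k+1}|\ge Aq_{k+1}Y_{k+1}$. This proves (a) for $k+1$. Finally,

$$|z_{k+1}-z_k|=\frac{|(-z_k,1)^T\bar v_k|}{|D_{k+1}|}\le\frac2{Y_{k+1}}\le2\delta^{k+1}, \tag{20}$$

which proves (b) and completes the induction.

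*Step 2: the function.* By (20), $z_k=z+O(\delta^k)$ for some $z$. By (17) and (18),

$$g_k=q_k(-z,1)+O(\delta^k).$$

Write $x_k=(\xi_k,\eta_k)$. The increments of $\eta_k-z\xi_k$ are $(\xi_{k+1}-\xi_k)(z_k-z)$, so $\eta_k-z\xi_k=\zeta+O(\delta^k)$ for some $\zeta$. In particular, $\{x_k\}$ is bounded. By (18), $-g_k^Ts_k=|\xi_{k+1}-\xi_k|W_k/|D_k|=O(\delta^k)$, so we may prescribe

$$f_k=-\sum_{j\ge k}g_j^Ts_j=O(\delta^k).$$

Choose a smooth function $h$ with $h(\xi)=1$ for $|\xi|\le1/4$ and $h(\xi)=\varepsilon$ for $|\xi|\ge3/4$. Then $h=q_k$ near $\xi_k$. Hence $F(\xi,\eta)=h(\xi)(\eta-z\xi-\zeta)$ satisfies

$$f_k-F(x_k)=O(\delta^k),\qquad g_k-\nabla F(x_k)=O(\delta^k).$$

Let $\chi$ be smooth, equal to $1$ near the origin, and zero outside the unit disc. Put

$$\tilde f(x)=F(x)+\sum_{k\ge0}\chi\big((k+6)^2(x-x_k)\big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big].$$

The derivatives of order $i$ of the $k$th term are $O((k+6)^{2i}\delta^k)$, uniformly in $x$. Thus $\tilde f$ is smooth, and the series can be differentiated termwise. For $j\ne k$ we have $|\xi_j-\xi_k|>(k+6)^{-2}$, so the $k$th term vanishes near $x_j$. Consequently $\tilde f(x_k)=f_k$ and $\nabla\tilde f(x_k)=g_k$.

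Take a smooth compactly supported $\psi$ equal to $1$ on an open disc containing all $x_k$, and set

$$f(x)=\psi(x)\tilde f(x)+(1-\psi(x))\|x\|^2.$$

This function has the same values and gradients at the $x_k$. Its level sets are bounded and its gradient is globally Lipschitz.

*Step 3: the line search.* We have

$$f_{k+1}-f_k=g_k^Ts_k<0,\qquad g_{k+1}^Ts_k=-\nu_kg_k^Ts_k,\qquad |\nu_k|\le\sigma.$$

So the strong Wolfe conditions hold. Moreover, $\tau_k=(9-3\nu_k)g_k^Ts_k<0$, which confirms $\rho_k=1$. The sequence is therefore a run of STCG on $f$, and $\|g_k\|\ge\varepsilon$ by (d). Under rule (II) we have $b_k=0$, so $m_k$ never enters the directions. □

A positive stopping tolerance does not remove the failure. For $R>0$, the points $Rx_k$ form a run of STCG on $R^2f(x/R)$, with gradients $Rg_k$.

## 5. Conclusion

On a bounded level set, the truncated STCG method with a descent safeguard satisfies $\liminf\|g_k\|=0$. The reason is that, otherwise, $\log r_k-Ku_k^Tx_k$ would tend to $+\infty$ while eventually decreasing by a fixed amount at every step. The untruncated method converges for uniformly convex functions with Lipschitz gradient, but it can fail for smooth nonconvex ones.

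Under rule (II), this failure occurs for every realization of the random parameter. Under rule (I), our function depends on the realization. This refutes convergence for arbitrary $\{m_k\}$, which is what [1] asserts, but leaves open almost sure convergence for a fixed function under that rule.
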